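\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mR}{\mathbb R}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\tOm}{\widetilde\Omega}
\allowdisplaybreaks

\begin{document}
\title{What a Critic Is Worth: Sharp Horizon Dependence for Actor-Critic and Policy Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Actor-critic (AC) algorithms are believed to depend more mildly on the horizon $H=1/(1-\gamma)$ than policy gradient (PG) algorithms. The evidence so far compares one upper bound with another. This paper proves a minimax separation and determines its order in $H$. For a smooth nonlinear policy class, the sample complexity of finding a point with $\|\nabla J\|^2\le\epsilon$ is $\widetilde\Theta(H^{5/2}\epsilon^{-3/2})$ when no critic is available. Given well-conditioned linear features that represent the state values of the policies in the class, a new AC algorithm needs only $\tO(H^2\epsilon^{-3/2})$ samples, and neither exponent can be lowered. No mixing, Bellman completeness or compatibility condition is used. If the policies have $q$ bounded derivatives, the bound improves to $\tO(H^2\epsilon^{-1}+H^{1+3/(q+1)}\epsilon^{-3/2})$, against a lower bound of $\tOm(H^2\epsilon^{-1}+H\epsilon^{-3/2})$. For global optimization within the class, the critic saves an arbitrarily large power of $H$. The upper bounds for stationary points are polynomial in the actor and critic dimensions, and the corresponding lower bounds hold in logarithmic dimension.
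\end{abstract}

\section{Introduction}

Policy gradient (PG) methods \citep{williams,sutton} improve a parameterized policy using Monte Carlo returns. Actor-critic (AC) methods \citep{konda} also fit the value function of the current policy in a given function class. The usual justification is that returns become noisy over a long horizon $H=1/(1-\gamma)$, and that a critic removes part of this noise.

\citet{xu} made this argument quantitative. They showed that mini-batch AC with a linear critic reaches a point with $\|\nabla J\|^2\le\epsilon$ after $\mathcal O(H^2\epsilon^{-2}\log(1/\epsilon))$ samples. Comparing this with the $\mathcal O(H^5\epsilon^{-2})$ bound for PG of \citet{xiong}, they credited the critic with a factor $H^3$. Variance reduction improves the dependence on the accuracy to $\epsilon^{-3/2}$ \citep{shen,xugaogu,paczolay}.

These results leave open whether a critic helps, for two reasons. First, a gap between two upper bounds may reflect only a weak PG algorithm or a loose analysis. A separation needs a lower bound against every method that has no critic. The lower bounds of \citet{paczolay} are for a black-box oracle. Those authors ask for lower bounds under concrete assumptions on rewards and scores, and for the optimal dependence on $H$.

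\begin{itemize}
\item We show that any algorithm that finds an $\epsilon$-stationary point in every MDP needs $\tOm(H^{5/2}\epsilon^{-3/2})$ transitions. This holds even if it knows the policy class completely and may play arbitrary actions. A Monte Carlo method attains this rate.
\end{itemize}

Second, the AC bound treats the mixing time, the contraction rate of temporal difference (TD) learning and the norm of the critic parameter as constants. In a problem whose horizon really is long, all three depend on $H$. One might therefore suspect that the critic only moves the horizon into the constants.

\begin{itemize}
\item We show that the gain is real. Under the policy smoothness condition of \citet{xu}, with a realizable linear critic and no mixing assumption, $\tO(H^2\epsilon^{-3/2})$ transitions suffice. We also prove a lower bound of $\tOm(H^2\epsilon^{-1}+H\epsilon^{-3/2})$ in this setting. Hence, at fixed accuracy, \textbf{a critic is worth a factor $\sqrt H$}, up to logarithms.
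\item For smoother policies, such as softmax policies, our upper bound approaches the lower bound jointly in $H$ and $\epsilon$. The gain then approaches $\min\{\sqrt{H/\epsilon},H^{3/2}\}$. For finding the best policy in a class with $d_1$ parameters, the gain approaches $H^{d_1/2}$.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Transitions needed to reach $\|\nabla J\|^2\le\epsilon$. The order of policy smoothness is $q$, and $q=2$ is the standard assumption. Our upper bounds hide polynomial factors in the dimensions and in the conditioning of the features (Section~\ref{sec:ass}). These quantities are logarithmic in our lower bounds.}
\label{tab}
\begin{tabular}{llll}
\toprule
Critic & Reference & Type & Complexity\\
\midrule
None & \citet{xiong}, as quoted by \citet{xu} & upper & $H^5\epsilon^{-2}$\\
 & \citet{shen}, \citet{paczolay} & upper & $\mathrm{poly}(H)\,\epsilon^{-3/2}$\\
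 & \textbf{This paper} & upper and lower & $H^{5/2}\epsilon^{-3/2}$\\
\midrule
Linear & \citet{xu}, mixing and TD constants fixed & upper & $H^2\epsilon^{-2}$\\
 & \textbf{This paper}, $q=2$ & upper & $H^2\epsilon^{-3/2}$\\
 & \textbf{This paper}, any $q\ge2$ & upper & $H^2\epsilon^{-1}+H^{1+\frac3{q+1}}\epsilon^{-3/2}$\\
 & \textbf{This paper}, any $q\ge2$ & lower & $H^2\epsilon^{-1}+H\epsilon^{-3/2}$\\
\bottomrule
\end{tabular}
\end{table}

The gain does not come from a less noisy gradient at the current policy. A Monte Carlo gradient estimate costs about $H^2/\epsilon$ transitions, and our lower bound shows that this price must be paid even with a critic. What the critic changes is the distance over which data remain useful. Monte Carlo data describe the policies within distance $H^{-1/2}$ of the one that was executed. We show that a critic extends this radius to $H^{-1/(q+1)}$.

The proof has two new ingredients. TD equations collected under one policy remain valid for every other policy, but they may become singular. We show, through a self-bounding inequality for the energy of near-kernel vectors, that a small number of mini-batches keeps them nonsingular on a whole ball. Their solution is still too noisy to use directly. However, to first order its error is a linear function of a short, observable feature vector, and a few Monte Carlo evaluations remove it.

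\subsection{Related Work}

\textbf{AC and the benefit of a critic.} \citet{greensmith} studied critics as control variates. \citet{cheikhi} compared TD and Monte Carlo estimators for evaluating a fixed tabular policy, and \citet{tu} separated model-based from certain model-free methods in linear quadratic control. \citet{labbi} quantified the variance reduction given by a critic under entropy regularization. We know of no earlier minimax separation between learning with and without a critic for finding stationary points.

\textbf{Lower bounds for stationary points.} \citet{arjevani} established the $\epsilon^{-3/2}$ rate for mean-square smooth stochastic oracles, and \citet{paczolay} established it for black-box policy optimization. Our construction draws on hidden-path arguments \citep{vavasis,bubeck}, on hiding directions by high dimension \citep{nemirovski}, and on the use of periodic functions to obtain bounded objectives \citep{hollender}.

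\textbf{Linear value functions and TD learning.} Our critic starts from least-squares TD \citep{bradtke}. The link between TD and Dirichlet energy is due to \citet{ollivier} and \citet{liu}. The determinant argument follows \citet{abbasi} and \citet{jiang}. Lifting Bellman constraints to a tensor space appears in \citet{tensorplan}. Interpolation from a barycentric spanner is due to \citet{awerbuch}; see \citet{lattimore} for the misspecified case. \citet{weisz} obtain global guarantees when the action values of \emph{all} policies are linear. We assume linearity only for the state values of the policies in the actor's class.

\section{Problem Formulation and Preliminaries}

\subsection{Markov Decision Process}

Consider an MDP $(\mathcal S,\mathcal A,\mathsf P,r,\xi,\gamma)$ with general state and action spaces, rewards in $[0,1]$ and initial distribution $\xi$. Throughout, $H=1/(1-\gamma)\ge16$. For a policy class $\{\pi_w:w\in\mR^{d_1}\}$, let $V_w$ be the discounted value function of $\pi_w$, let $\nu_w$ be its normalized discounted state visitation measure, and let
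\[
J(w)=(1-\gamma)\,\mE_{s\sim\xi}V_w(s)\in[0,1].
\]
As in \citet{xu}, $w$ is \emph{$\epsilon$-stationary} if $\|\nabla J(w)\|^2\le\epsilon$. Norms without a subscript are Euclidean or operator norms, and $B(c,\rho)$ is a closed ball.

A learner knows $\gamma$ and the policy class, but not $\mathsf P$, $r$ or $\xi$. It may play any action and may restart from $\xi$ at any time. Its sample complexity is the number of transitions it uses.

\subsection{Episodes and the Policy Gradient}

Our algorithms execute only policies in the class, along one sample path of the restart kernel $\gamma\mathsf P+(1-\gamma)\xi$. After a transition $(s_t,a_t,r_t,s_t')$ they toss a coin $\chi_t\sim\mathrm{Bernoulli}(\gamma)$. If $\chi_t=1$, then $s_{t+1}=s_t'$. Otherwise the \emph{episode} ends and $s_{t+1}\sim\xi$.

The length $L$ of an episode is geometric with mean $H$. By a Chernoff bound, $n$ episodes take at most $2nH$ transitions except with probability $e^{-n/8}$. Under $\pi_w$, the last state of an episode has law $\nu_w$. Let $R$ be the last reward and let $S_w=\sum_{t\le L}\nabla\log\pi_w(a_t|s_t)$. Then
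\begin{equation}\label{eq:pg}
J(w)=\mE_w[R],\qquad \nabla J(w)=\mE_w[R\,S_w].
\end{equation}
Reweighting whole episodes from $\pi_c$ estimates both quantities on $B(c,\rho_{\rm MC})$, where $\rho_{\rm MC}=1/(6\sqrt H)$. Lemma~\ref{lem:is} gives the details.

\subsection{Actor-Critic and Critic-Free Algorithms}

\textbf{Actor's update.} Algorithm~\ref{alg:actor} is a trust-region method. It calls a routine $\mathrm{Evaluate}(c,\rho,\alpha)$ that returns a function $\hat J$, with finitely many values, such that $|\hat J-J|\le\alpha$ on $B(c,\rho)$. The actor moves when it sees enough improvement and halves the radius otherwise. The two options differ only in the routine and the initial radius.

\begin{algorithm}[t]
\caption{Trust-region actor, without or with a critic}\label{alg:actor}
\begin{algorithmic}[1]
\STATE \textbf{Input:} initial parameter $c$, accuracy $\epsilon$
\STATE \textit{Option I (no critic):} $\rho_0=\rho_{\rm MC}$, and Evaluate is the estimator of Lemma~\ref{lem:is}
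\STATE \textit{Option II (AC):} $\rho_0=\rho_{\rm AC}$ from Theorem~\ref{thm:critic}, and Evaluate is Algorithm~\ref{alg:critic}
\STATE $\rho_\ell=2^{-\ell}\rho_0$, \ $\ell^*=\min\{\ell\ge0:\rho_\ell\le\rho_{\rm MC}\}$, \ $\eta=\sqrt\epsilon/(8(4\ell^*+5))$, \ $\alpha_\ell=\eta\rho_\ell$, \ $\ell=0$
\WHILE{$\ell\le\ell^*$}
\STATE $\hat J=\mathrm{Evaluate}(c,\rho_\ell,\alpha_\ell)$, \ $w^+\in\arg\max_{B(c,\rho_\ell)}\hat J$
\STATE \textbf{if} $\hat J(w^+)-\hat J(c)>(4\ell+3)\alpha_\ell$ \textbf{then} $c\leftarrow w^+$ \textbf{else} $\ell\leftarrow\ell+1$
\ENDWHILE
\STATE Estimate $\nabla J$ on $B(c,\rho_{\ell^*})$ to accuracy $\sqrt\epsilon/4$ by Lemma~\ref{lem:is}
\STATE \textbf{Output:} a point of this ball with the smallest estimated gradient norm
\end{algorithmic}
\end{algorithm}

\textbf{Critic's update.} The critic has features $\phi:\mathcal S\to\mR^{d_2}$. Mini-batch $j$ consists of $n$ episodes of a policy $\pi_{w_j}$. For its transitions, put
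\[
g_t=\phi(s_t)-\chi_t\phi(s_t'),\qquad \bar r_t=(1-\chi_t)r_t,\qquad \omega_t(w)=\frac{\pi_w(a_t|s_t)}{\pi_{w_j}(a_t|s_t)}.
\]
The mini-batch gives a TD equation $A_j(w)\theta\approx b_j(w)$ for every $w$, where
\[
A_j(w)=\frac1n\sum_t\omega_t(w)\phi(s_t)g_t^\top,\qquad b_j(w)=\frac1n\sum_t\omega_t(w)\phi(s_t)\bar r_t.
\]
Only one-step likelihood ratios appear. Let $A(w)$ and $b(w)$ be the vertical stacks of these blocks over the mini-batches collected so far, and let $\tilde\theta(w)=A(w)^\dagger b(w)$. Let $z(w)\in\mR^m$ list the monomials of degree at most $q-1$ in $w-c$, so that $m\le(d_1+1)^{q-1}$. The critic's output is built from the vector
\begin{equation}\label{eq:X}
X(w)=\Big(\tilde\theta(w),\ \ \mathrm{vec}\big(A(w)^\dagger\big)\otimes z(w)\otimes\big(1,\tilde\theta(w)\big)\Big).
\end{equation}

\begin{algorithm}[t]
\caption{Mini-batch critic on $B(c,\rho)$ with accuracy $\alpha$}\label{alg:critic}
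\begin{algorithmic}[1]
\STATE Let $\mathcal G\subset B(c,\rho)$ be a smallest net of mesh $\alpha/(2\sqrt H)$, and let $\sigma=\lambda/32$
\WHILE{there are $w\in\mathcal G$ and a unit vector $\kappa$ with $\sum_j\|A_j(w)\kappa\|^2<\sigma^2$}
\STATE Collect a new mini-batch of $n$ episodes of $\pi_w$
\ENDWHILE
\STATE Choose $w^1,\dots,w^M\in\mathcal G$ so that the $X(w^i)$ form a maximum-volume basis of $\mathrm{span}\,X(\mathcal G)$
\STATE For each $i$, let $\bar R_i$ be the mean of $R$ over $n$ fresh episodes of $\pi_{w^i}$
\STATE For $w\in\mathcal G$, write $X(w)=\sum_ic_i(w)X(w^i)$ and set $\hat J(w)=\sum_ic_i(w)\bar R_i$
\STATE \textbf{Output:} $\hat J$, extended to the ball by taking a nearest point of $\mathcal G$
\end{algorithmic}
\end{algorithm}

Both options search over a net, so their running time is exponential in $d_1$. Our claims concern sample complexity only.

\subsection{Technical Assumptions}\label{sec:ass}

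\begin{assumption}[Smoothness of order $q\ge2$]\label{ass:policy}
The distributions $\pi_w(\cdot|s)$ have positive densities with respect to a common measure. For every $(s,a)$, the map $w\mapsto\log\pi_w(a|s)$ and its derivatives of orders $1,\dots,q-1$ are $1$-Lipschitz.
\end{assumption}

Other Lipschitz constants are handled by rescaling $w$. The case $q=2$, a bounded and Lipschitz score, is the policy assumption of \citet{xu}. Softmax policies with bounded features satisfy the assumption for every $q$, after rescaling.

\begin{assumption}[Linear critic]\label{ass:critic}
The learner is given $\phi$ and $\lambda\in(0,1]$ such that $\|\phi(s)\|\le1$ for all $s$ and $\mE_{\nu_w}[\phi\phi^\top]\succeq\lambda I$ for all $w$. There is $\zeta\in[0,1]$ such that each $w$ has a vector $\theta_w$ with $\sup_s|V_w(s)-H\phi(s)^\top\theta_w|\le\zeta$.
\end{assumption}

The critic is \emph{realizable} if $\zeta=0$. The number $\lambda$ concerns the covariance of the features, and places no restriction on how slowly the chain mixes. We do not assume that the span of $\phi$ is closed under any Bellman operator.

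The order $q$ is fixed. The symbols $\tO$ and $\lesssim$ hide a polynomial in $d_1$, $d_2$, $1/\lambda$ and the logarithms of $H$, of the inverse accuracy and of the inverse failure probability $1/\delta$. This polynomial depends only on $q$. The symbol $\tOm$ hides only constants and powers of $\log(H/\epsilon)$.

\section{Main Results}

\subsection{Convergence Analysis of Critic}

The first theorem evaluates all policies in a ball at once.

\begin{theorem}\label{thm:critic}
Suppose Assumptions~\ref{ass:policy} and \ref{ass:critic} hold. There is a radius $\rho_{\rm AC}=c_0H^{-1/(q+1)}$, with $1/c_0=\tO(1)$, for which the following is true. Let $\rho\le\rho_{\rm AC}$ and $\alpha\in(0,1)$, and suppose $\Gamma\zeta\le\alpha$ for a suitable $\Gamma=\tO(1)$. With a suitable batch size $n$ and probability at least $1-\delta$, Algorithm~\ref{alg:critic} uses
\[
\tO\big(\alpha^{-2}+\rho^2H\alpha^{-1}\big)
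\]
episodes and returns $\hat J$ with $\sup_{w\in B(c,\rho)}|\hat J(w)-J(w)|\le\alpha$.
\end{theorem}

\textbf{Comparison with Monte Carlo evaluation.} For small $\alpha$, the whole ball costs about as much as a single policy. Without a critic this is possible only up to radius about $H^{-1/2}$, as the proof of Theorem~\ref{thm:global} shows. Already for $q=2$, the critic reaches radius $H^{-1/3}$.

\subsection{Convergence Analysis of AC}

\begin{theorem}\label{thm:ac}
Suppose Assumption~\ref{ass:policy} holds and let $\epsilon\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:actor} returns an $\epsilon$-stationary point within the following number of transitions.
\begin{enumerate}
\item[(a)] With Option I, in every MDP: $\tO(H^{5/2}\epsilon^{-3/2})$.
\item[(b)] With Option II, if Assumption~\ref{ass:critic} holds and $\Gamma H\zeta^2\le\epsilon$ for a suitable $\Gamma=\tO(1)$:
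\[
\tO\Big(H^2\epsilon^{-1}+H^{1+\frac3{q+1}}\epsilon^{-3/2}\Big).
\]
For $q=2$ this is $\tO(H^2\epsilon^{-3/2})$.
\end{enumerate}
\end{theorem}

\textbf{Comparison with existing results for AC.} The factor $H^2$ of \citet{xu} survives when nothing that depends on the horizon is treated as a constant. The ergodicity assumption is removed, and $\epsilon^{-2}$ improves to $\epsilon^{-3/2}$. In exchange, our bound depends polynomially on $d_1$, and it needs the critic error to be small uniformly rather than in mean square.

\subsection{Lower Bounds and the Value of a Critic}

\begin{theorem}\label{thm:lower}
Fix $q\ge2$. There is $\epsilon_0>0$ such that the following hold for all $H\ge16$ and $\epsilon\le\epsilon_0$. Say that a learner succeeds on an MDP if it returns an $\epsilon$-stationary point with probability at least $3/4$.
\begin{enumerate}
\item[(a)] There is a policy class satisfying Assumption~\ref{ass:policy}, with $d_1=\mathcal O(\log(H/\epsilon))$, for which every learner that succeeds on all MDPs needs $\tOm(H^{5/2}\epsilon^{-3/2})$ transitions.
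\item[(b)] There are such a class and a feature map, with $d_1,d_2,1/\lambda=\mathcal O(\log(H/\epsilon))$, for which every learner that succeeds on all MDPs satisfying Assumption~\ref{ass:critic} with $\zeta=0$ needs $\tOm(H^2\epsilon^{-1}+H\epsilon^{-3/2})$ transitions.
\end{enumerate}
\end{theorem}

\textbf{Comparison between AC and PG.} General guarantees for PG assume nothing about the value functions, so part (a) limits all of them. Guarantees for AC may use the critic assumption, and part (b) limits those. Consider the ratio of the two minimax complexities when $d_1$, $d_2$ and $1/\lambda$ are logarithmic. Up to logarithmic factors, Theorems~\ref{thm:ac} and \ref{thm:lower} give
\[
\min\Big\{\sqrt{H/\epsilon},\ H^{\frac32-\frac3{q+1}}\Big\}\ \le\ \frac{\text{complexity without a critic}}{\text{complexity with a critic}}\ \le\ \min\Big\{\sqrt{H/\epsilon},\ H^{\frac32}\Big\}.
\]
At fixed $\epsilon$, both sides are of order $\sqrt H$ for every $q\ge2$. The two sides agree whenever $\epsilon\ge H^{-2+6/(q+1)}$. In that range AC has complexity $\widetilde\Theta(H^2/\epsilon)$, so the entire optimization costs about as much as one Monte Carlo gradient estimate. As $q$ grows, the exponents agree in every regime.

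\subsection{Global Optimality within the Policy Class}

The separation is larger when the goal is a point $\hat w\in B(0,1)$ with $J(\hat w)\ge\max_{B(0,1)}J-\epsilon$.

\begin{theorem}\label{thm:global}
Fix $q$ and $d_1$, and allow the hidden polynomials to depend on both. Let $H$ be sufficiently large and $\epsilon\le1/H$. Under Assumption~\ref{ass:policy} alone, the minimax number of transitions for this goal is $\widetilde\Theta(H^{1+d_1/2}\epsilon^{-2})$. If Assumption~\ref{ass:critic} also holds with $\zeta=0$, then $\tO(H^{1+d_1/(q+1)}\epsilon^{-2})$ transitions suffice.
\end{theorem}

\textbf{Comparison with existing results for natural AC.} The global guarantee of \citet{xu} involves a distribution mismatch coefficient and a compatible approximation error. Theorem~\ref{thm:global} has neither. It competes with the best policy in the ball, and it is meant for a fixed number of actor parameters.

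\section{Conclusion}

A realizable linear critic lowers the minimax horizon exponent for finding stationary points from $5/2$ to $2$. It does so by enlarging the region that a few mini-batches can evaluate. Three questions remain. For finite $q$ and very small $\epsilon$, our bounds differ by a factor $H^{3/(q+1)}$. We do not know whether the rate of Theorem~\ref{thm:ac}(b) can be reached in polynomial time, or without dependence on $d_1$. Finally, we have not determined the complexity when good features exist but are not given to the learner.

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\medskip\noindent Notation introduced in an appendix is local to it.

\section{Supporting Lemmas}

\begin{lemma}\label{lem:lip}
Under Assumption~\ref{ass:policy}, $\|\nabla J\|\le\sqrt H$ and $\nabla J$ is $3H^2$-Lipschitz.
\end{lemma}
\begin{proof}
Condition on $L$, which is determined by the coins alone. Under $\pi_w$, $S_w$ is a sum of $L$ martingale differences of norm at most $1$. So $\mE_w\|S_w\|^2\le H$, and \eqref{eq:pg} gives the first claim.

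Given $L$, the laws of the episode under $w$ and $w'$ are within $L\|w-w'\|$ in $L^1$. Also $\|RS_w\|\le L$ and $\|S_w-S_{w'}\|\le L\|w-w'\|$. The Lipschitz constant is therefore at most $\mE[L^2+L]\le3H^2$.
\end{proof}

\begin{lemma}\label{lem:is}
Suppose Assumption~\ref{ass:policy} holds and let $\alpha\in(0,1)$. With probability at least $1-\delta$, one can estimate $J$ uniformly on $B(c,\rho_{\rm MC})$ to accuracy $\alpha$ from $\tO(\alpha^{-2})$ episodes of $\pi_c$. The same holds for $\nabla J$ with $\tO(H\alpha^{-2})$ episodes.
\end{lemma}
\begin{proof}
Fix $w$ in the ball. Let $\omega_t=\pi_w(a_t|s_t)/\pi_c(a_t|s_t)$ and $W=\prod_{t\le L}\omega_t$. Each $\omega_t$ has conditional mean $1$, and $|\omega_t-1|\le2\rho_{\rm MC}$. Its conditional third moment is thus at most $1+16\rho_{\rm MC}^2\le1+1/(2H)$. Hence $\mE_cW^3\le\mE(1+1/(2H))^L\le3$.

By \eqref{eq:pg}, $RW$ and $RWS_w$ are unbiased for $J(w)$ and $\nabla J(w)$. The first has second moment at most $3$. For the second, Cauchy--Schwarz and Burkholder's inequality give
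\[
\mE_c[W^2\|S_w\|^2]=\mE_w[W\|S_w\|^2]\le(\mE_cW^3)^{1/2}(\mE_w\|S_w\|^4)^{1/2}=\mathcal O\big((\mE L^2)^{1/2}\big)=\mathcal O(H).
\]
Apply the median-of-means estimator to each coordinate at each point of a net of mesh $\alpha/(6H^2)$, and take a union bound. By Lemma~\ref{lem:lip}, the estimates extend to the ball by taking nearest points.
\end{proof}

\section{Proof of Theorem~\ref{thm:critic}}

Let $\rho\le1/4$ and put $\beta=1+\rho\sqrt H$. For $w,w_j\in B(c,\rho)$, Assumption~\ref{ass:policy} gives $|\omega_t(w)-1|\le e^{2\rho}-1\le3\rho$. Taylor's theorem at $c$ gives
\begin{equation}\label{eq:taylor}
\omega_t(w)=\sum_{i=1}^mz_i(w)h_i(s_t,a_t)+\rho^qh_w(s_t,a_t),\qquad |z_i|\le1,\quad |h_i|,|h_w|\le C_q.
\end{equation}
Here $C_q\ge2$ depends only on $q$, and the functions $h_i,h_w$ depend on the mini-batch only through $w_j$. Let $K$ be the least positive integer with
\begin{equation}\label{eq:K}
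2^K>\big(1+16C_q^2m^2H^2K/\sigma^2\big)^{md_2},
\end{equation}
so that $K=\tO(1)$. Set $c_0=\sigma/(52C_q\sqrt K)$.

Define the \emph{energy} of $\theta$ on mini-batch $j$ by
\[
\|\theta\|_j^2=\frac1n\sum_t(g_t^\top\theta)^2.
\]
Let $\mE_t$ condition on the past and on $s_t$. For a function $h(s,a)$, write $h_t=h(s_t,a_t)$ and define the noise terms
\[
u_j[h]=\frac1n\sum_t\phi(s_t)\big(h_t\bar r_t-\mE_t[h_t\bar r_t]\big),\qquad
U_j[h]=\frac1n\sum_t\phi(s_t)\big(h_tg_t-\mE_t[h_tg_t]\big)^\top.
\]

\begin{lemma}\label{lem:event}
If $n$ exceeds a suitable $\tO(1)$, there is $\tau\lesssim n^{-1/2}$ such that, with probability at least $1-\delta/2$, each of the first $K$ mini-batches satisfies the following.
\begin{enumerate}
\item[(i)] It has at most $2nH$ transitions.
\item[(ii)] $\|\theta\|_j^2\ge\frac\l2\|\theta\|^2$ for all $\theta$, where $l=\lambda$.
\item[(iii)] $\|u_j[h]\|\le\tau$ and $\|U_j[h]\theta\|\le\tau\|\theta\|_j$ for all $\theta$, whenever $h$ is one of $h_i$, $h_w$ or $\pi_w/\pi_{w_j}$ with $w\in\mathcal G$.
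\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the earlier mini-batches. Item (i) was noted in Section~2.2. At the last step of each episode, $g_t=\phi(s_t)$ with $s_t\sim\nu_{w_j}$. So (ii) follows from the matrix Chernoff bound.

For (iii), let $Y_t$ be adapted with $|Y_t|\le1$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, the process $\exp\sum_t\big(v(Y_t-\mE_tY_t)-v^2Y_t^2\big)$ is a supermartingale for $|v|\le1/2$. Apply Ville's inequality with $v=\pm2^{-i}$ for $1\le i\le\lceil\log_2(2nH)\rceil$, and then choose the best $v$. On (i), with high probability,
\[
\Big|\sum_t(Y_t-\mE_tY_t)\Big|\lesssim\Big(\sum_tY_t^2\Big)^{1/2}+1.
\]
At most $n$ of the $\bar r_t$ are nonzero, so this gives $\|u_j[h]\|\lesssim n^{-1/2}$.

Now apply the bound to the coordinates of $\phi(s_t)h_tg_t^\top\theta/(2C_q)$, for $\theta$ in a $1/(nH)$-net of the unit sphere. The logarithm of the number of events is $\tO(1)$. We obtain $\|U_j[h]\theta\|\lesssim\|\theta\|_j/\sqrt n+1/n$ on the net. This extends to the sphere, since $\|U_j[h]\|\le8C_qH$ and $\|\theta\|_j\le3\sqrt H\|\theta\|$ by (i). Item (ii) absorbs the term $1/n$.
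\end{proof}

From now on we work on this event.

\begin{lemma}[Energy bounds]\label{lem:energy}
For all $\theta$, all bounded $h$ and all $w\in B(c,\rho)$,
\begin{align}
\Big\|\frac1n\sum_th_t\phi(s_t)g_t^\top\theta\Big\|&\le\sqrt{2H}\,\sup|h|\,\|\theta\|_j,\label{eq:cs}\\
\|A_j(w_j)\theta\|&\ge8\sigma\|\theta\|,\label{eq:coercive}\\
\|\theta\|_j&\le9\beta\|\theta\|+\|A_j(w)\theta\|.\label{eq:self}
\end{align}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:cs} follows from Cauchy--Schwarz and (i).

Within one episode, put $f_t=\phi(s_t)^\top\theta$ for $1\le t\le L$ and $f_{L+1}=0$. Then $g_t^\top\theta=f_t-f_{t+1}$ and
\[
\sum_tf_t(f_t-f_{t+1})=\tfrac12f_1^2+\tfrac12\sum_t(f_t-f_{t+1})^2.
\]
Thus $\theta^\top A_j(w_j)\theta\ge\frac12\|\theta\|_j^2$. Together with (ii), this gives \eqref{eq:coercive}.

Applying \eqref{eq:cs} with $h_t=\omega_t(w)-1$ yields
\[
\tfrac12\|\theta\|_j^2\le\|\theta\|\big(\|A_j(w)\theta\|+3\rho\sqrt{2H}\,\|\theta\|_j\big).
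\]
Solving this quadratic inequality gives $\|\theta\|_j\le9\rho\sqrt H\|\theta\|+(2\|\theta\|\,\|A_j(w)\theta\|)^{1/2}$, which implies \eqref{eq:self}.
\end{proof}

\begin{lemma}[Few mini-batches suffice]\label{lem:few}
If $\rho\le\rho_{\rm AC}$, the loop in Algorithm~\ref{alg:critic} collects fewer than $K$ mini-batches.
\end{lemma}
\begin{proof}
Suppose it collects $K$, and let $(w_k,\kappa_k)$ be the pair that triggers the $k$-th. Define a matrix $P_j\in\mR^{d_2\times md_2}$ by
\[
P_j(z\otimes\kappa)=\sum_iz_i\,\frac1n\sum_th_i(s_t,a_t)\phi(s_t)g_t^\top\kappa,
\]
and put $y_k=z(w_k)\otimes\kappa_k$. Then $\|y_k\|^2\le m$ and $\|P_j\|\le4C_q\sqrt mH$. By \eqref{eq:taylor}, \eqref{eq:cs} and \eqref{eq:self},
\[
\|A_j(w_k)\kappa_k-P_jy_k\|\le\varepsilon\,\big(1+\|A_j(w_k)\kappa_k\|\big),\qquad \varepsilon:=13C_q\rho^q\sqrt H\,\beta.
\]
This is the step that determines the radius. Since $\rho^q\sqrt H\beta=\rho^q\sqrt H+\rho^{q+1}H\le2c_0$, we have $\varepsilon\le\sigma/(2\sqrt K)$.

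The loop condition and \eqref{eq:coercive} now give
\[
\Big(\sum_{j<k}\|P_jy_k\|^2\Big)^{1/2}\le(1+\varepsilon)\sigma+\varepsilon\sqrt K\le2\sigma,\qquad
\|P_ky_k\|\ge8\sigma(1-\varepsilon)-\varepsilon\ge7\sigma.
\]
Let $\Sigma_k=(\sigma^2/m)I+\sum_{j<k}P_j^\top P_j$. Then $y_k^\top\Sigma_ky_k\le5\sigma^2$, and so $y_k^\top\Sigma_{k+1}y_k\ge2y_k^\top\Sigma_ky_k$. Since $\Sigma_{k+1}\succeq\Sigma_k$, it follows that $\det\Sigma_{k+1}\ge2\det\Sigma_k$. On the other hand, $\det\Sigma_{K+1}/\det\Sigma_1$ is at most the right side of \eqref{eq:K}. This is a contradiction.
\end{proof}

After the loop, $A(w)$ has full column rank and $\|A(w)^\dagger\|\le1/\sigma$ for all $w\in\mathcal G$.

\begin{lemma}[The objective is nearly linear in $X$]\label{lem:linear}
If $\tau\beta\le1/2$, there is a vector $x^*$ such that
\[
|J(w)-\langle X(w),x^*\rangle|\lesssim\tau+\tau^2\beta^2+\zeta\qquad\text{for all }w\in\mathcal G.
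\]
\end{lemma}
\begin{proof}
Fix $w\in\mathcal G$ and let $e_j=b_j(w)-A_j(w)\theta_w$. The Bellman equation for $V_w/H$ gives $|\mE_t[\omega_t(w)(\bar r_t-g_t^\top\theta_w)]|\le2\zeta/H$ at every state. Therefore
\begin{equation}\label{eq:res}
e_j=u_j[\pi_w/\pi_{w_j}]-U_j[\pi_w/\pi_{w_j}]\,\theta_w+o_j,\qquad\|o_j\|\le4\zeta.
\end{equation}
Assumption~\ref{ass:critic} gives $\|\theta_w\|\le2/\sqrt\lambda$, and we have $\|b_j(w)\|\le2$. By (iii) and \eqref{eq:self},
\[
\|e_j\|\le\tau(1+\|\theta_w\|_j)+4\zeta\le\tau\big(3+18\beta/\sqrt\lambda+\|e_j\|\big)+4\zeta.
\]
Since $\tau\le1/2$, the stacked vector $e$ satisfies $\|e\|\lesssim\tau\beta+\zeta$.

Put $\Delta=\tilde\theta(w)-\theta_w=A(w)^\dagger e$. Then $\|\Delta\|\le\|e\|/\sigma$ and $\|A(w)\Delta\|\le\|e\|$. A second use of \eqref{eq:self} gives $\|\Delta\|_j\lesssim\beta(\tau\beta+\zeta)$.

Now insert \eqref{eq:taylor} into \eqref{eq:res}:
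\[
e_j=\underbrace{\sum_iz_i(w)\big(u_j[h_i]-U_j[h_i]\tilde\theta(w)\big)}_{\bar e_j(w)}+\sum_iz_i(w)U_j[h_i]\Delta+\rho^q\big(u_j[h_w]-U_j[h_w]\theta_w\big)+o_j.
\]
The second term has norm at most $m\tau\|\Delta\|_j\lesssim\tau^2\beta^2+\zeta$. The third has norm at most $\rho^q\tau(1+3\sqrt H\|\theta_w\|)\lesssim\tau$, because $\rho^q\sqrt H\le1$.

Let $\phi_0=\mE_\xi\phi$. We have $|J(w)-\phi_0^\top\theta_w|\le\zeta$ and $\theta_w=\tilde\theta(w)-A(w)^\dagger e$. Up to the claimed error, $J(w)$ therefore equals
\[
\phi_0^\top\tilde\theta(w)-\phi_0^\top A(w)^\dagger\bar e(w).
\]
This is a linear function of \eqref{eq:X}. Its coefficients are built from $\phi_0$, $u_j[h_i]$ and $U_j[h_i]$, none of which depends on $w$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:critic}]
By Lemma~\ref{lem:few}, $M\le d_2+Kd_2^2m(d_2+1)=\tO(1)$. Since the basis has maximum volume, Cramer's rule gives $|c_i(w)|\le1$. By Hoeffding's inequality, $|\bar R_i-J(w^i)|\lesssim n^{-1/2}$ for all $i$ with probability at least $1-\delta/2$. Applying Lemma~\ref{lem:linear} at $w$ and at each $w^i$ gives
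\[
|\hat J(w)-J(w)|\lesssim n^{-1/2}+\beta^2/n+\zeta\qquad(w\in\mathcal G).
\]
A suitable $n=\tO(\alpha^{-2}+\beta^2/\alpha)$ ensures $\tau\beta\le1/2$ and, with $\Gamma\zeta\le\alpha$, makes this error at most $\alpha/2$. By Lemma~\ref{lem:lip}, passing from the net to the ball costs at most $\alpha/2$. The algorithm uses at most $(K+M)n$ episodes, and $\beta^2\le2+2\rho^2H$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ac}}

We will see that there are at most $1/\alpha_0+2\ell^*+2$ estimation calls. Divide the failure probability among them, and suppose that all succeed.

A move at level $\ell$ increases $J$ by more than $(4\ell+1)\alpha_\ell$. When level $\ell$ ends at the point $c$,
\begin{equation}\label{eq:trap}
\max_{B(c,\rho_\ell)}J\le J(c)+(4\ell+5)\alpha_\ell.
\end{equation}
Since $J\in[0,1]$, level $0$ makes at most $1/\alpha_0+1$ calls. Two moves at level $\ell+1$ would stay in $B(c,\rho_\ell)$ and would gain more than $2(4\ell+5)\alpha_{\ell+1}=(4\ell+5)\alpha_\ell$. This contradicts \eqref{eq:trap}, so each later level makes at most two calls.

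At the last level, \eqref{eq:trap} says that $J\le J(c)+\rho_{\ell^*}\sqrt\epsilon/8$ on the ball. Hence $J(w)-\frac14\sqrt\epsilon\,\|w-c\|$ attains its maximum over the ball at an interior point. At that point $\|\nabla J\|\le\sqrt\epsilon/4$. The output therefore has gradient norm at most $3\sqrt\epsilon/4$.

It remains to count episodes. We have $1/\eta\lesssim\epsilon^{-1/2}$ and $1/\rho_{\ell^*}\lesssim\sqrt H$, so $1/\alpha_\ell\lesssim\sqrt{H/\epsilon}$ for all $\ell$. The final gradient estimate costs $\tO(H/\epsilon)$ episodes.

With Option I, $\ell^*=0$, and the loop costs $\tO(\alpha_0^{-3})=\tO(H^{3/2}\epsilon^{-3/2})$ episodes.

With Option II, the hypothesis on $\zeta$ lets us apply Theorem~\ref{thm:critic} at every level. Level $0$ costs
\[
\tO\big(\alpha_0^{-3}+\rho_0^2H\alpha_0^{-2}\big)=\tO\big(H^{3/(q+1)}\epsilon^{-3/2}+H/\epsilon\big)
\]
episodes. Each of the $\mathcal O(\log H)$ later levels costs $\tO(\alpha_\ell^{-2}+\rho_\ell H/\eta)=\tO(H/\epsilon)$. Multiplying by $2H$ converts episodes to transitions. \qed

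\section{Proof of Theorem~\ref{thm:lower}}

\subsection{A bounded function with hidden stationary points}

Call a Lipschitz function $F$ \emph{steep at $x$} if there is a unit vector $v$ with $\langle\nabla F(x'),v\rangle\ge1/10$ for almost every $x'\in B(x,1)$. This property keeps the gradient large after smoothing at scales below $1$.

\begin{lemma}\label{lem:maze}
There is an absolute constant $C$ such that, for every integer $T\ge C$, there are a dimension $D\le C\log T$, a random $CT$-Lipschitz function $F:\mR^D\to[-CD^2T,CD^2T]$ and a random set $E\subset\mR^D$ with the following properties. Put $\mu=1/(4CD^2T)$.
\begin{enumerate}
\item[(a)] $F$ is steep at every $x\notin E$.
\item[(b)] Suppose a query at $x$ returns a fresh $\mathrm{Bernoulli}(\frac12+\mu F(x))$ variable. Every algorithm that makes at most $T^3$ queries outputs a point of $E$ with probability at most $1/10$.
\end{enumerate}
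\end{lemma}

\begin{proof}
We build a thin ascending corridor that turns $T$ times. Each turn begins inside a wide room, where its direction affects the function only by a bounded amount.

\textbf{Step 1: corridor and rooms.} Let $m=\lceil3\log_2T\rceil+8$ and $D=2m+1$. We may assume $T\ge D$. Draw $u_1,\dots,u_T$ independently and uniformly from the unit ball of $\mR^m$. Put $t_k=10^5k$ and
\[
\bar y(t)=\frac1{20}\sum_{k=1}^T\min\{(t-t_{k-1})_+,\,50000\}\,u_k,\qquad x_k=(t_k,\bar y(t_k)).
\]
The curve $\bar y$ is $\frac1{20}$-Lipschitz. For $x=(t,y)\in\mR\times\mR^m$, define
\[
N(x)=\max\{2t,-t/4\}+\|y\|,\qquad N_k=N(x-x_k),\qquad s=\|y-\bar y(t)\|.
\]
Let $\Lambda(t)=\min\{t,\ t/4,\ t_T/4-4(t-t_T)\}$, and set
\begin{align*}
P_0&=-30-N_0,\\
P_k&=t_k/4-30-N_k-4t_T(N_k-1100)_+\qquad(1\le k\le T),\\
Q&=\Lambda(t)-2s-4t_T(s-12)_+,\\
G&=\max\{Q,P_0,\dots,P_T\}.
\end{align*}
The \emph{corridor} is the set $\{s\le13\}$. For $k\ge1$, \emph{room $k$} is the set $\{N_k\le1101\}$.

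The function $N$ is subadditive and $N(x_k)\le2.05\,t_T$. Hence $P_k<P_0$ outside room $k$. Also $\Lambda(t)+\max\{2t,-t/4\}\le2.25\,t_T$ and $\|\bar y\|\le t_T/20$. Hence $Q<P_0$ outside the corridor. The same computation gives $Q<P_0$ for $t\le-t_T$ and for $t\ge3t_T$. It follows that $G=P_0$ when $\|x\|\ge4t_T$.

\textbf{Step 2: $G$ is steep outside room $T$.} At almost every $x'=(t',y')$, the gradient of $G$ is that of a piece attaining the maximum. Call such a piece active. We check all active pieces on $B(x,1)$, in four cases.
\begin{itemize}
\item If $t\le-2$, only $P_0$ and $Q$ can be active, and both have $\partial_t\ge1/4$.
\item If $t\ge t_T+2$, every piece has $\partial_t\le-2$.
\item If $s>10$, let $n=(y-\bar y(t))/s$ and $v=(-1,-n)$. The corresponding unit vector $n'$ at $x'$ satisfies $\langle n,n'\rangle\ge0.99$. So $\partial_vs\le-0.9$ and $\partial_vQ\ge-1+1.8$. If $t'>t_k$, then $\partial_vN_k\le-1$. If $t'<t_k$ and $P_k$ is active, then $k=0$ or $t'\ge t_k-4404$. In both cases $\bar y(t')=\bar y(t_k)$, so $\partial_vN_k\le\frac14-0.99$. Every active piece thus has $\partial_v\ge0.7$, and $\|v\|=\sqrt2$.
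\item If $s\le10$ and $-2<t<t_T-2$, then on $B(x,1)$ we have $s\le12$ and $Q\ge t'/4-27$, while $P_k\le t'/4-30$ for all $k$. So only $Q$ is active, and $\partial_tQ\ge\frac14-\frac2{20}$.
\end{itemize}
The remaining points have $s\le10$ and $|t-t_T|\le2$. They lie in room $T$.

\textbf{Step 3: dependence on the directions.} Let $Z_k$ consist of the rooms $k,\dots,T$ and the corridor points with $t>t_{k-1}+520$. These sets decrease with $k$. A corridor point with $t_j\le t\le t_j+520$ satisfies
\begin{equation}\label{eq:inside}
N_j\le1040+26+13<1100.
\end{equation}
Hence, for $k<T$, we have $Z_k=Y_k\cup Z_{k+1}$, where $Y_k$ consists of room $k$ and the corridor points with $t_{k-1}+520<t\le t_k$. The set $Y_k$ depends only on $u_1,\dots,u_k$.

Let $G_k$ be the maximum of $P_0,\dots,P_{k-1}$ and, where $t\le t_{k-1}+520$, also of $Q$. Define $G_k^\circ$ in the same way, with threshold $t_{k-1}$. We need three facts.
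\begin{enumerate}
\item[(F1)] $G=G_k$ outside $Z_k$. The function $G_k$ depends only on $u_1,\dots,u_k$, and $G_k^\circ$ only on $u_1,\dots,u_{k-1}$.
\item[(F2)] $0\le G_k-G_k^\circ\le1300$.
\item[(F3)] $\mP(x\in Z_k\mid u_1,\dots,u_{k-1})\le2^{1-m}$ for every fixed $x$.
\end{enumerate}
Fact (F1) follows from Step 1. Fact (F2) follows by comparing $Q$ with $P_{k-1}$ and using \eqref{eq:inside}. For (F3), condition on all directions other than $u_k$. When $t>t_{k-1}+520$, the coefficient of $u_k$ in $\bar y(t)$ is at least $26$. So $x$ is in this part of the corridor with probability at most $(13/26)^m$. The coordinate $t$ is compatible with at most one room $j\ge k$, and $x$ lies in it with probability at most $(1101/2500)^m$.

\textbf{Step 4: making the function bounded.} Put $C_1=30Dt_T$ and $\widetilde G=\min\{G,\ C_1-4\|x\|_1\}$. Then $\widetilde G=G$ when $\|x\|\le6t_T$. When $\|x\|>5t_T$, both $P_0$ and $-4\|\cdot\|_1$ have derivative at least $1/8$ in the direction $-x/\|x\|$ throughout $B(x,1)$. This follows from Euler's identity for homogeneous functions and $N(x')\ge\|x'\|/4$. So $\widetilde G$ is steep outside room $T$.

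Let $b=\widetilde G-C_1+4\|x\|_1$. Since $G\ge P_0\ge-30-2\|x\|_1$, we have $-2C_1\le b\le0$, and $b=0$ when $\|x\|_1\ge C_1$.

Let $L=12C_1$. For each $p\in L\mathbb Z^D$, fix a set $I$ of $m+1$ coordinates on which the integers $p_i/L$ have the same parity. Put $\varsigma=1$ if this parity is odd and $\varsigma=-1$ if it is even. Let $\psi$ be $1$ on $[0,3]$, $0$ on $[3+2C_1,\infty)$, and linear in between. For $x\in\mR^D$ with nearest lattice point $p$, put $\hat x=(x-p)_I$ and
\[
F(x)=4\sum_{i=1}^D\mathrm{dist}(x_i,2L\mathbb Z)+\varsigma\,b(\hat x)\,\psi\big(\|(x-p)_{I^c}\|_\infty\big),\qquad E=\{x:\hat x\in Z_T\}.
\]
The correction term vanishes unless $\|x-p\|_\infty\le L/4$. So $F$ is $\mathcal O(T)$-Lipschitz and $|F|=\mathcal O(D^2T)$.

Suppose $|x_i-p_i|>2$ for some $i\notin I$. Since $|b\psi'|\le1$, the derivative $\partial_iF$ has constant sign and magnitude at least $3$ on $B(x,1)$. Otherwise $\psi=1$ on $B(x,1)$. There, as a function of the coordinates in $I$, $F$ is a translate of $\varsigma\widetilde G$ plus a constant. This proves (a).

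\textbf{Step 5: the cost of each turn.} Fix the internal randomness of the algorithm, and count its output as query number $n_1=T^3+1$. The value $F(x)$ is a known $1$-Lipschitz function of $G(\hat x)$. We identify a query with the point $\hat x$.

Let $\tau_k$ be the index of the first query in $Z_k$, and put $n_0=4T^2$. Call $k<T$ \emph{fast} if $\tau_{k+1}\le\min\{n_1,\tau_k+n_0\}$. To bound the probability of this event, consider two experiments. Both answer with $G_k$ in place of $G$ before the first query in $Y_k$, whose index we call $\tau$. From that query on, the first experiment uses $G_{k+1}$ and the second uses $G_{k+1}^\circ$. Both stop at query $\min\{n_1,\tau+n_0\}$.

By (F1), the first experiment agrees with the real one until a query falls in $Z_{k+1}$. So $\mP(k\text{ is fast})$ is at most the probability that the first experiment queries $Z_{k+1}$. In the second experiment, the queries are independent of $u_{k+1},\dots,u_T$ given $u_1,\dots,u_k$. By (F3), it queries $Z_{k+1}$ with probability at most $n_12^{1-m}\le1/64$.

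All Bernoulli means lie in $[1/4,3/4]$. By (F2) and the chain rule, the relative entropy between the two experiments is at most $6(n_0+1)(1300\mu)^2$. For large $C$, Pinsker's inequality gives $\mP(k\text{ is fast})\le1/20$.

If $\tau_T\le n_1$, then fewer than $n_1/n_0\le(T-1)/2$ indices fail to be fast. By Markov's inequality applied to the number of fast indices, this has probability at most $1/10$.
\end{proof}

\subsection{Proof of part (a)}\label{app:a}

Let $\mathcal A=\mR^D$ and $d_1=D$. At every state, $\pi_w$ plays $a=w+\Xi$. The coordinates of $\Xi$ are independent centered logistic variables with scale $C_q'\sqrt D$. The logistic log-density has bounded derivatives of every positive order, so Assumption~\ref{ass:policy} holds if $C_q'$ is large enough.

Let $\bar\Xi_h$ be the mean of $h$ independent copies of $\Xi$. By Bernstein's inequality, there is $\varrho=\Theta(\log^2T/\sqrt h)$ with $\mP(\|\bar\Xi_h\|>\varrho)\le1/(40CT)$. Put $f(a)=\frac12+\mu F(a/\varrho)$. Differentiate under the expectation, and use steepness on the event $\|\bar\Xi_h\|\le\varrho$ and the Lipschitz bound off it. This gives
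\begin{equation}\label{eq:smooth}
\|\nabla_w\,\mE f(w+\bar\Xi_h)\|\ge\frac\mu{20\varrho}=\Omega\Big(\frac{\sqrt h}{T\log^4T}\Big)\qquad\text{whenever }w/\varrho\notin E.
\end{equation}

Take $h=\lfloor H/2\rfloor$. For the first $h$ steps the reward is zero, and the state records the time and the sum of the actions so far. Let $\bar a$ be the mean of these $h$ actions. With probability $f(\bar a)$ the MDP then enters an absorbing state with reward $1$. Otherwise it enters an absorbing state with reward $0$. Thus $J(w)=\gamma^h\,\mE f(w+\bar\Xi_h)$, and $\gamma^h\ge1/2$.

By \eqref{eq:smooth}, we can choose $T=\widetilde\Theta(\sqrt{H/\epsilon})$ so that every $\epsilon$-stationary point lies in $\varrho E$. We have $T\ge C$ if $\epsilon_0$ is small. Whatever actions it plays, a learner that uses at most $hT^3$ transitions can be simulated with $T^3$ queries. By Lemma~\ref{lem:maze}(b), it fails on some MDP in the family. Finally, $hT^3=\tOm(H^{5/2}\epsilon^{-3/2})$. \qed

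\subsection{Proof of part (b)}

We give one construction for each term. For given $H$ and $\epsilon$, use the one with the larger bound.

\textbf{The term $H\epsilon^{-3/2}$.} Use the same policy class and the same $f$, now with $h=1$. There are three states. The initial state gives reward $0$ and repeats with probability $\gamma$. Otherwise, under action $a$, it leads to the absorbing state with reward $1$ with probability $f(a)$, and to the absorbing state with reward $0$ with probability $1-f(a)$. Then $J(w)=\frac\gamma{1+\gamma}\mE f(w+\Xi)$. One-hot features satisfy Assumption~\ref{ass:critic} with $\zeta=0$ and $\lambda=1/12$.

Choose $T=\widetilde\Theta(\epsilon^{-1/2})$ using \eqref{eq:smooth}, as before. Only a transition that leaves the initial state requires a query. Among $HT^3/10$ transitions, more than $T^3$ do so with probability at most $1/10$. With this budget, a learner therefore finds an $\epsilon$-stationary point with average probability at most $1/5$.

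\textbf{The term $H^2\epsilon^{-1}$.} Let $d_1=1$. An action is a pair of independent signs $(a,a')$ with means $x=\frac12\sin w$ and $\frac12\cos w$. Assumption~\ref{ass:policy} holds after rescaling $w$ by a constant, which affects only constants.

Put $K=\lfloor\log_2(\sqrt H/2)\rfloor\ge1$. For $0\le k\le K$, define $\vartheta_k\in(0,\pi/2)$ by $(H-1)\sin\vartheta_k=2^k$. Let $p_k$ be probabilities proportional to $2^{-k}+\frac1{K+1}+\mathbf 1\{k=K\}$. The normalizing sum is at most $4$.

The states are an initial state and the pairs $(k,\vartheta)$, where $\vartheta$ is an angle. At $(k,\vartheta)$ the reward is $\frac12+\frac14a'\cos\vartheta$, and the next state is $(k,\vartheta+a\vartheta_k)$. The initial state gives reward $\frac12$ and repeats with probability $\gamma$. Otherwise it draws $k\sim p$, and draws $\vartheta$ from the density
\[
\tfrac1{2\pi}\big(1+\tfrac12\cos\vartheta\pm b\,\mathbf 1\{k=K\}\sin\vartheta\big),\qquad 0<b\le\tfrac14.
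\]
The sign distinguishes two MDPs.

Each step multiplies the mean of $e^{\mathrm i\vartheta}$ by $\cos\vartheta_k+\mathrm ix\sin\vartheta_k$. Summing the geometric series gives
\[
\frac{V_w(k,\vartheta)}H=\frac12+\frac{\cos w}8\,\mathrm{Re}\,\frac{e^{\mathrm i\vartheta}}{A_k-\mathrm i2^kx},\qquad A_k=1+(H-1)(1-\cos\vartheta_k)\in[1,\tfrac32].
\]
Take as features the indicator of the initial state and, in a separate block for each $k$, the vector $(1,\cos\vartheta,\sin\vartheta)/\sqrt2$. They are realizable, with $d_2=3K+4$. Given $k$, the density of $\vartheta$ is at least $1/(8\pi)$ at all times. Also $p_k\ge1/(4K+4)$. So $1/\lambda=\mathcal O(\log H)$.

With $c_\gamma=\gamma/(32(1+\gamma))$, the two objectives are $J_\pm=J_0\mp2bp_Kc_\gamma J_1$, where
\[
J_0=\frac12+c_\gamma\,g(x)\cos w,\qquad g(x)=\sum_k\frac{p_kA_k}{A_k^2+4^kx^2},\qquad J_1=\frac{2^Kx\cos w}{A_K^2+4^Kx^2}.
\]
Suppose $w$ is $\epsilon$-stationary for both MDPs. Then $|J_0'(w)|\le\sqrt\epsilon$ and $2bp_Kc_\gamma|J_1'(w)|\le\sqrt\epsilon$. We have
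\[
J_0'/c_\gamma=-g(x)\sin w+\tfrac12g'(x)\cos^2w,
\]
and the two terms have the same sign. If $|x|\ge1/4$, the summand $k=0$ makes the first term $\Omega(1)$ in magnitude. If $2^{-K}/4\le|x|<1/4$, choose $k\le K$ with $2^k|x|\in[\frac14,\frac12)$. That summand makes the second term $\Omega(p_k2^k)=\Omega(1)$ in magnitude. So, if $\epsilon_0$ is small, $2^K|x|<1/4$.

In this range,
\[
J_1'=\frac{2^K\cos^2w}2\cdot\frac{A_K^2-4^Kx^2}{(A_K^2+4^Kx^2)^2}-\frac{2^Kx\sin w}{A_K^2+4^Kx^2}\ \ge\ \frac{2^K}{16}-\frac{2^{-K}}8\ \ge\ \frac{2^K}{32}.
\]
Since $p_K\ge1/4$, this is a contradiction when $b=C'\sqrt{\epsilon/H}$ with a large constant $C'$. The two MDPs then have no common $\epsilon$-stationary point, so a successful learner distinguishes them with probability at least $3/4$.

The MDPs differ only when the initial state is left, which has probability $1/H$ under every action. Each transition therefore contributes $\mathcal O(b^2/H)$ to the relative entropy. By Pinsker's inequality, the learner needs $\Omega(H/b^2)=\Omega(H^2/\epsilon)$ transitions. \qed

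\section{Proof of Theorem~\ref{thm:global}}

\textbf{Upper bounds.} Cover $B(0,1)$ by at most $(3/\rho)^{d_1}$ balls of radius $\rho$. Evaluate $J$ on each to accuracy $\epsilon/2$, and return the point of $B(0,1)$ with the largest estimate. Without a critic, use $\rho=\rho_{\rm MC}$ and Lemma~\ref{lem:is}. With a critic, use $\rho=\rho_{\rm AC}$ and Theorem~\ref{thm:critic}. Since $\epsilon\le1/H$, each ball costs $\tO(H\epsilon^{-2})$ transitions in both cases.

\textbf{Lower bound.} Use the policy class and the MDP of Appendix~\ref{app:a} in dimension $d_1$, with $h=\lfloor H/2\rfloor$ and a different function $f$. Choose $\varrho=\Theta(H^{-1/2})$ with $\mP(\|\bar\Xi_h\|\le\varrho)\ge3/4$. Pack $M=\Omega(H^{d_1/2})$ disjoint balls $B_1,\dots,B_M$ of radius $\varrho$ into $B(0,1)$. In the $j$-th MDP let $f=\frac12+16\epsilon\mathbf 1_{B_j}$.

An $\epsilon$-optimal $w$ in the $j$-th MDP satisfies $\mP(w+\bar\Xi_h\in B_j)\ge\frac34-\frac18>\frac12$. A given $w$ has this property for at most one $j$, and in that case we say that it names $j$. A learner that uses $nh$ transitions makes at most $n$ Bernoulli queries to $f$.

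Run the learner with $f\equiv1/2$. By averaging, some index $j$ is named with probability at most $4/M$, and its ball receives at most $4n/M$ queries in expectation. By the chain rule and Pinsker's inequality, the learner is $\epsilon$-optimal in the $j$-th MDP with probability at most $4/M+\mathcal O(\epsilon\sqrt{n/M})$. Success with probability $3/4$ thus requires $nh=\Omega(H^{1+d_1/2}\epsilon^{-2})$. \qed

\end{document}
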